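# All Closed-Form Solvable Cases of the Optimal Growth Model with Cobb–Douglas Production and Isoelastic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time optimal growth problem with production function $\phi(k)=Ak^\alpha$ ($0<\alpha<1$), marginal utility $c^{-\theta}$ ($\theta>0$), labor growth or depreciation rate $\sigma>0$, and discount rate $\lambda\ge0$. We find all triples $(\alpha,\theta,\lambda/\sigma)$ for which it is solvable in closed form, where a closed form may use quadratures, solutions of linear differential equations, compositions and implicit functions. These triples form the three classical surfaces, three further curves, and four isolated points. For any other triple, no optimal process has a closed form on any time interval where saving is positive. One of the further cases is $\alpha=1/3$, $\theta=2$, $\lambda=\sigma/3$, with saddle path $c=\frac12\big(\phi(k)+\sqrt{\sigma k\phi(k)}\big)$.

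## 1. Introduction

The optimal growth model of Ramsey [22], Cass [8] and Koopmans [17] is most often used with Cobb–Douglas production and isoelastic utility [2]. Huong [11] divided the finite horizon problems of this kind into four types, according to whether production and utility are linear. Huong, Yao and Yen [13] began to solve them explicitly. When both functions are linear and $A<\sigma+\lambda$, they showed that it is optimal never to save. Linear production with high productivity or nonlinear utility was treated in [12, 14]. We ask how far explicit solution can go when both functions are nonlinear.

Put $\ell=\lambda/\sigma$. Three solvable cases are classical:

- **(a)** $\ell=0$ (Ramsey [22]);
- **(b)** $\theta=\alpha$ (see Smith [25]);
- **(c)** $\alpha\theta=1+\ell$, the case of a constant saving rate (Kurz [19]; see also [2]).

Symmetry methods have recovered known solutions [9, 21]. Roulleau-Pasdeloup [23] recently asked whether there are other solvable cases and judged that there are most likely none. He reports that Köster and Mühe [18] find the three known cases to exhaust those integrable in elementary functions. We know [18] only through this account.

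The present paper shows that, for $0<\alpha<1$, $\theta>0$, $\sigma>0$ and $\lambda\ge0$, there are exactly the following further cases:

- **(d)** $\theta=\dfrac{1+\alpha}{2\alpha}$ and $\ell=\dfrac{1-\alpha}{\alpha}$;
- **(e)** $\theta=\dfrac{1+\alpha}{2\alpha}$ and $\ell=\dfrac{(1-\alpha)^2}{4\alpha}$;
- **(f)** $\alpha=\frac12$ and $\theta=\frac12+\ell$;
- **(g)–(j)** $(\alpha,\theta,\ell)=(\frac12,\frac13,\frac13),\ (\frac14,2,\frac14),\ (\frac12,\frac67,\frac17),\ (\frac13,\frac57,\frac27)$, respectively.

Outside (a)–(j), the no-saving arcs of the kind found in [13] are the only parts of an optimal process that have a closed form (Theorem 4.7). Our notion of closed form is wide. It includes the hypergeometric functions used in [4] and the Lambert function used in [23]. For $\lambda>0$ we also determine when the saddle path is algebraic (Theorem 4.8).

The proof passes through a planar Lotka–Volterra system. The invariant algebraic curves and Liouvillian first integrals of such systems were classified by Moulin Ollagnier [20]; see also [6], and [15] for an application in physics. We therefore do not claim that the curves behind (d)–(j) are new as Lotka–Volterra curves, although to our knowledge they have not been used in growth theory. We give a short independent classification in the economic parameter range and do not rely on [20].

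Liouvillian nonintegrability alone does not exclude a formula for a single trajectory in special or implicit functions. For that step we use transverse projective structures, following the approach of Singer [24] and Casale [7], together with differential forms in the manner of Ax [1] and of [3]. Implicit constructions from elementary functions are studied by Jaoui and Kirby [16].

Section 2 describes the optimal processes. Section 3 defines closed forms and gives a necessary condition for their existence. The classification is proved in Section 4.

## 2. The optimal growth problem

Throughout, $A>0$, $0<\alpha<1$, $\theta>0$, $\sigma>0$ and $\lambda\ge0$. Let $\phi(k)=Ak^\alpha$, and let $\omega'(c)=c^{-\theta}$, with $\omega(0)=\lim_{c\downarrow 0}\omega(c)$. Given $k_0>0$ and $T>t_0$, the problem (GP) is to maximize
$$\int_{t_0}^T\omega(c(t))e^{-\lambda t}\,dt$$
over absolutely continuous $k$ and measurable $s\colon[t_0,T]\to[0,1]$ such that
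$$\dot k=s\phi(k)-\sigma k,\qquad k(t_0)=k_0,\qquad c=(1-s)\phi(k).$$
For $\theta=1-\beta\in(0,1)$ this is problem $(GP_1)$ of [13]. Every feasible path satisfies $k(t)\ge k_0e^{-\sigma(t-t_0)}>0$.

An *extremal* is a nonconstant solution, with $k,c>0$, of the Euler system
$$\dot k=\phi(k)-\sigma k-c,\qquad \theta\dot c=(\phi'(k)-\sigma-\lambda)c.\tag{2.1}$$
The next proposition follows from standard shooting and concavity arguments.

**Proposition 2.1.** *Problem (GP) has a unique optimal process, and its saving rate $s$ is continuous. The set $\{s>0\}$ is an interval, possibly empty, on which $(k,c)$ is an extremal. It is empty if and only if*
$$\alpha Ak_0^{\alpha-1}e^{(1-\alpha)\sigma(t-t_0)}\int_0^{T-t}e^{-(\lambda+\alpha(1-\theta)\sigma)\tau}\,d\tau\le1\quad\text{for all }t\in[t_0,T].\tag{2.2}$$
*In particular, it is nonempty for all large $T$.*

*Proof.* Put $\mu=\max\{\psi,\phi(k)^{-\theta}\}$ and $c=\mu^{-1/\theta}$, and consider
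$$\dot k=\phi(k)-\sigma k-c,\qquad\dot\psi=(\sigma+\lambda)\psi-\mu\phi'(k),\qquad k(t_0)=k_0.$$
The path $k$ stays in a fixed compact subset of $(0,\infty)$, so $|\dot\psi|\le C(1+|\psi|)$. We have $\psi(T)<0$ if $\psi(t_0)=0$, and $\psi(T)>0$ if $\psi(t_0)$ is large. Hence some solution has $\psi(T)=0$.

Its investment $i=\phi(k)-c$ satisfies $(\mu-\psi)i=0$. For any feasible process, marked by tildes, concavity gives
$$\omega(\tilde c)-\omega(c)\le\mu\phi'(k)(\tilde k-k)-\psi(\tilde i-i)=-e^{\lambda t}\frac d{dt}\big[e^{-\lambda t}\psi(\tilde k-k)\big].$$
The inequality is strict where $\tilde c\ne c$. Integration proves optimality and uniqueness.

Let $\pi=\psi\phi(k)^\theta$. Then $s>0$ exactly when $\pi>1$, and
$$\dot\pi=(\sigma+\lambda-\alpha\theta\sigma)\pi-\phi'(k)+O\big((\pi-1)_+\big).$$
Suppose that $\pi(t_1)\le1$ and $\dot\pi(t_1)=0$. Since $\dot k(t_1)<0$, we get $\dot\pi(t)=-C(t-t_1)+o(t-t_1)$ with $C>0$. Thus $\pi$ has no interior local minimum of value at most $1$, and $\{\pi>1\}$ is an interval.

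On this interval (2.1) holds. The solution is nonconstant there, because $\pi(T)=0$ forces $s\to0$ at the right end. Finally, the left side of (2.2) is the solution $\pi$ with $\pi(T)=0$ for $s\equiv0$. ∎

Put
$$a=1-\alpha,\qquad\varepsilon=1/\theta,\qquad\eta=(1+\ell)\varepsilon,\qquad r=\frac{\phi(k)}{\sigma k},\qquad x=\frac c{\sigma k}.$$
In the time $\sigma t$, system (2.1) becomes the Lotka–Volterra vector field
$$X=ary\,\partial_r+x(y+g)\,\partial_x,\qquad y=1+x-r,\quad g=\alpha\varepsilon r-\eta.\tag{2.3}$$
Its only zero with $rx\neq0$ is the steady state $S=(r_*,x_*)$, where $r_*=(1+\ell)/\alpha$ and $x_*=r_*-1$. The eigenvalues $\mu_-<0<\mu_+$ at $S$ satisfy
$$\mu_++\mu_-=x_*-ar_*=\ell,\qquad\mu_+\mu_-=-a\eta x_*.\tag{2.4}$$
The stable manifold of $S$ is the *saddle path*. For $\lambda>0$ it gives the optimal consumption function of the infinite horizon problem, at least below the steady-state capital, where the constraint $s\ge0$ does not bind [2, 8].

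## 3. Closed-form functions

**Definition 3.1.** The *closed-form* germs are the smallest class of holomorphic germs, in any number of variables and at any points, that contains the polynomials and is closed under the following operations:

1. composition and partial differentiation;
2. taking the components of the inverse of a map with nonzero Jacobian;
3. taking the entries of an invertible matrix $Y$ with $dY=(\sum B_i\,dz_i)Y$, where the entries of the $B_i$ are in the class.

The class is closed under division, the implicit function theorem, integration of closed 1-forms, and solution of linear differential equations. So it contains, at their regular points, the algebraic, elementary, hypergeometric, Bessel, elliptic and Lambert functions. Arbitrary constants are allowed. A function that has a closed form at one point has one at all nearby points.

Below, $\Omega_{\mathcal R}$ is the module of Kähler differentials of an algebra $\mathcal R$ over $\mathbb C$.

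**Lemma 3.2.** *Finitely many closed-form germs at a point always lie in a finitely generated algebra $\mathcal R$ of germs that contains the coordinates $z_i$, is stable under the $\partial/\partial z_i$, and carries square matrices $\Xi_1,\dots,\Xi_N$ over $\Omega_{\mathcal R}$ such that:*

1. *all their entries vanish on the derivations $\partial/\partial z_i$;*
2. *these entries and the $dz_i$ generate $\Omega_{\mathcal R}$;*
3. *$d\Xi_j+\Xi_j\wedge\Xi_j\equiv0$ modulo the ideal generated by the entries of $\Xi_1,\dots,\Xi_{j-1}$.*

*Proof.* For polynomials, take $\mathbb C[z]$ and no matrices. Two sets of data at one point are merged by taking the algebra they generate and concatenating their lists. It remains to treat the three operations.

Differentiation needs no change. For a composition $f\circ h$, pull back the algebra and matrices of $f$ by $h$ and adjoin them to those of $h$. The chain rule gives stability and property 1. Property 2 holds because the coordinates of $f$ pull back to the components of $h$.

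For the inverse of $h$, adjoin the reciprocal of its Jacobian determinant and use the components of $h$ as new coordinates.

For a linear system, put $B=\sum B_i\,dz_i$. Adjoin the entries of $Y$ and $1/\det Y$, and append $\Xi=Y^{-1}(dY-BY)$. Then
$$d\Xi+\Xi\wedge\Xi=-Y^{-1}(dB-B\wedge B)Y.$$
By properties 1 and 2, $df\equiv\sum(\partial f/\partial z_i)\,dz_i$ modulo the earlier entries, for every $f$ in the earlier algebra. So the integrability condition of the system gives property 3. ∎

Let $\Phi\in\mathbb C(r,x)$ and $D=\partial_r+\Phi\partial_x$. Write $\{h,x\}=(h_{xx}/h_x)_x-\frac12(h_{xx}/h_x)^2$ for the Schwarzian derivative. If $Dh=0$ and $h_x\ne0$, differentiation in $x$ shows that $Dh_x=-\Phi_xh_x$ and that $R=\{h,x\}$ solves
$$DR+2\Phi_xR+\Phi_{xxx}=0.\tag{3.1}$$

**Proposition 3.3.** *If $dx/dr=\Phi(r,x)$ has a closed-form solution that is not algebraic, then (3.1) has a solution $R\in\mathbb C(r,x)$.*

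*Proof.* Apply Lemma 3.2 to the solution, and let $\mathbb F\supset\mathbb C(r,x)$ be the fraction field of $\mathcal R$. It is the function field of a variety $Z$. The derivation $d/dr$ extends $D$ to a rational vector field on $Z$, again written $D$. Its only first integrals in $\mathbb F$ are the constants.

Let $M_j$ be the $\mathbb F$-span of the entries of $\Xi_1,\dots,\Xi_j$, with $M_0=0$, and let $I_j$ be the exterior ideal it generates. Then $dI_j\subset I_j$, and $M_N$ consists of all 1-forms vanishing on $D$. By Cartan's formula, the Lie derivative $\mathcal L_D$ maps each entry of $\Xi_j$ into $M_{j-1}$.

Among these entries choose a basis $(\zeta_{jn})_n$ of $M_j/M_{j-1}$. Applying $\mathcal L_D$ shows that the other entries have constant coordinates in this basis. Hence, modulo $I_{j-1}$, each $d\zeta_{jn}$ is a constant-coefficient combination of products $\zeta_{jn'}\wedge\zeta_{jn''}$. The complex span $V_j$ of the $\zeta_{jn}$ is thus the dual of a Lie algebra.

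Put $\chi=dx-\Phi\,dr$, and fix the least $j$ with $\chi\in M_j$. Then $dr$, $\chi$ and the $\zeta_{in}$ with $i<j$ are independent. We work on a small ball around a general point of $Z$ and allow holomorphic coefficients in $M_i$ and $I_i$. Choose a local first integral $h(r,x)$ with $h_x\ne0$, so that $dh=h_x\chi$.

For $0\le i<j$, say that $R\in\mathbb F$ has *level $i$* if
$$R=\{h,x\}+h_x^2G\quad\text{with}\quad dG\in M_i+\langle dh\rangle.$$
Then $DG=0$, so $R$ solves (3.1).

*Step 1: some element has level $j-1$.* Since $\mathcal L_D\chi=\Phi_x\chi$, the coordinates of $\chi$ in $M_j/M_{j-1}$ have constant ratios. So $\chi\equiv f\nu_0$ modulo $M_{j-1}$, with $f\in\mathbb F^*$ and $\nu_0\in V_j$. As $\chi\wedge d\chi=0$, the kernel of $\nu_0$ is a subalgebra of codimension one.

By Lie's theorem (see [10]), such a subalgebra of a finite-dimensional complex Lie algebra is the preimage of a Borel subalgebra under a homomorphism to $\mathfrak{sl}_2$. Hence there are $\nu_1,\nu_2\in V_j$ with
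$$d\nu_0\equiv\nu_0\wedge\nu_1,\qquad d\nu_1\equiv\nu_0\wedge\nu_2,\qquad d\nu_2\equiv\nu_1\wedge\nu_2\pmod{I_{j-1}}.$$
These relations persist when the triple is replaced by
$$\Big(f\nu_0,\ \nu_1-\frac{df}f,\ \frac{\nu_2}f\Big)\quad\text{or}\quad\Big(\nu_0,\ \nu_1+e\nu_0,\ \nu_2+e\nu_1+\frac{e^2}2\nu_0-de\Big),\quad e\in\mathbb F.$$
Using the first two relations, we can thus bring the triple, modulo $M_{j-1}$, to
$$(\chi,\ -\Phi_x\,dr,\ -\Phi_{xx}\,dr+R\chi),\qquad R\in\mathbb F.$$
The third relation now says that $dR+(2\Phi_xR+\Phi_{xxx})\,dr\in M_{j-1}+\langle\chi\rangle$. So $R$ has level $j-1$.

*Step 2: the level can be lowered.* Let $R$ have level $i\ge1$, and write $dG\equiv\sum G_n\zeta_{in}$ modulo $M_{i-1}$ and $dh$. Applying $\mathcal L_D$ gives $DG_n=0$. Applying $d$ gives $dG_n\in M_i+\langle dh\rangle$. Moreover $h_x^2G_n\in\mathbb F$, since it is the coefficient of $\zeta_{in}$ in $dR$.

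If all $G_n$ vanish, $R$ has level $i-1$. Otherwise let $Q$ be a nonzero $G_n$, put $W=h_x^2Q\in\mathbb F$, and write
$$dQ/Q\equiv P\,dh+\sum e_n\zeta_{in}\pmod{M_{i-1}}.$$
The $e_n$ are coefficients of $dW/W$, so they lie in $\mathbb F$. Applying $\mathcal L_D$ shows that they are first integrals, hence constants.

Applying $d$ and collecting the terms that contain $dh$ now gives $dP\wedge dh\in I_{i-1}$. Thus $dP\equiv P_1\,dh$ modulo $M_{i-1}$ for some $P_1$, and then also $dP_1\wedge dh\in I_{i-1}$.

Choose a derivation $\partial$ of $\mathbb F$ on which $M_{j-1}$ vanishes, with $\partial r=0$ and $\partial x=1$. Put
$$w=\frac{\partial W}{2W}=\frac{h_{xx}}{h_x}+\frac{Ph_x}2.$$
Then
$$\partial w-\tfrac12w^2=\{h,x\}+h_x^2\big(\tfrac12P_1-\tfrac18P^2\big)$$
is an element of $\mathbb F$ of level $i-1$.

*Step 3.* By induction some $R$ has level $0$. Then $dR\in\langle dr,dx\rangle$, so $R$ is algebraic over $\mathbb C(r,x)$. The mean of its conjugates is a rational solution of (3.1). ∎

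## 4. Finding the solvable economies

A polynomial $F$ defines an *invariant curve* if $XF=KF$ for a polynomial $K$, called its *cofactor*. The degree of $K$ is at most one.

Each row of the following table satisfies $XF=KF$, as one checks by expansion. For $\ell>0$ it also satisfies $F(S)=0$ and $K(S)\ne0$. Here $\xi=(1-\alpha)/(1+\alpha)$.

| Case | $F$ | $K$ |
|---|---|---|
| (b) | $x+1-\eta$ | $x$ |
| (c) | $x-(1-\varepsilon)r$ | $x+a(1-r)$ |
| (d) | $(x-\xi-\xi r)^2-4\xi^2r$ | $2x-2ar$ |
| (e) | $(x-\xi r)^2-\xi^2r$ | $2x+a(1-2r)$ |
| (f) | $2\theta x-(1-r)^2$ | $x-r$ |
| (g) | $4x^2+3(r^2+4r-8)x+36(1-r)$ | $2x-\frac12r$ |
| (h) | $(2x+1-r)^3-(3x+1-r)^2$ | $3x+\frac34-\frac94r$ |
| (i) | $9x^2-6(1-r)^2x+(1-r)^3$ | $2x-\frac32r$ |
| (j) | $125x^3+100(4r-3)x^2+80(1-r)^2(3-2r)x-64(1-r)^4$ | $3x-\frac83r$ |

**Lemma 4.1.** *In cases (a)–(j), every extremal has a closed form at every time.*

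*Proof.* If $\ell>0$, take $F$ and $K$ from the table and put $\gamma=\ell/K(S)$. If $\ell=0$, take $F=1$ and $K=\gamma=0$. By (2.4), the affine function $\gamma K-(x-ar)$ vanishes at $S$. So it equals $n_1ay+n_2(y+g)$ for some constants $n_1,n_2$.

The function $J=F^{-\gamma}r^{n_1}x^{n_2}$ satisfies $XJ=(ar-x)J$. This says that the 1-form
$$J\Big[(y+g)\frac{dr}r-ay\frac{dx}x\Big]\tag{4.1}$$
is closed. Locally, an extremal is therefore a regular level curve of a primitive of (4.1), or a smooth arc of $F=0$. In either case one coordinate is a closed-form function of the other. A quadrature and an inversion give the dependence on time. ∎

**Lemma 4.2.** *Let $\ell>0$. If $x$ is a closed-form function of $r$ on an arc of some extremal, then an irreducible invariant curve passes through $S$.*

*Proof.* Suppose there is no such curve, and let $\Phi=x(y+g)/(ary)$. We first show that (3.1) has a rational solution $R$. If the arc is not algebraic, this is Proposition 3.3.

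Otherwise the arc lies on an irreducible invariant curve $F=0$, not an axis, with $F(S)\ne0$. Then $K(S)=0$, so $K$ is a combination of $ay$ and $y+g$. Hence some product $h=Fr^{n_1}x^{n_2}$ is a nonconstant first integral, and $R=\{h,x\}$ is rational.

Comparing pole orders in (3.1) shows that every polar curve of $R$ other than $y=0$ is invariant. So near $S$ we have a Laurent expansion $R=\sum R_n(r)y^n$, with finitely many negative powers and with coefficients holomorphic at $r_*$.

Put $e=\alpha r-1+g$ and $f=(r-1)g$. In the coordinates $(r,y)$, equation (3.1) reads
$$arR_r+\Big(y+e+\frac fy\Big)R_y+2\Big(1-\frac f{y^2}\Big)R=\frac{6f}{y^4}.$$
Its lowest terms give $R_n=0$ for $n<-2$, then $R_{-2}=-\frac32$, and then $fR_{-1}=e$. But $f(r_*)=0$ and $e(r_*)=\ell>0$, a contradiction. ∎

We now classify the invariant curves through $S$. Put
$$p=\frac{1-\eta}a,\qquad q=\frac{\alpha(\varepsilon-1)}a.$$
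Case (b) is $q=1$, and case (c) is $p=1$.

**In Lemmas 4.3–4.6 we assume that $\ell>0$, $p\ne1$, $q\ne1$, and that $F=0$ is an irreducible complex invariant curve through $S$.** The inequalities $\varepsilon>0$ and $\ell>0$ become
$$-\alpha/a<q<-\alpha p.\tag{4.2}$$

We use a classical fact [5, Chapter 1]. Through a *saddle*, that is, a zero whose eigenvalues have negative ratio, pass exactly two irreducible invariant analytic germs. They are smooth and tangent to the eigendirections.

Consequently $K(S)$ equals $\mu_+$, $\mu_-$ or $\ell$, according as the curve contains the stable germ at $S$, the unstable germ, or both. Put $\gamma=\ell/K(S)$. Then $\gamma\le1$ and $\gamma\ne0$, and $\gamma>0$ exactly when the curve contains the stable germ. Moreover,
$$\Delta:=\frac{\ell^2}{|\mu_+\mu_-|}=\frac{\gamma^2}{1-\gamma}\qquad\text{if }\gamma\ne1.\tag{4.3}$$

The lines $L_x=\{x=0\}$ and $L_r=\{r=0\}$ and the line at infinity $L_\infty$ are invariant. In the affine charts of the projective plane listed below, the line becomes $v=0$ and the indicated multiple of $X$ becomes
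$$\tilde X=u(u-1+c_1v)\,\partial_u+v\big(b(u-1)+\rho u+c_2v\big)\,\partial_v.$$
We put $b'=1-b-\rho$. The line $L_r$ is used only when $p\ne0$, and $L_\infty$ only when $q\ne0$.

| Line | $(u,v)$ | $\tilde X$ | $(b,b')$ | $\rho$ | $(c_1,c_2)$ |
|---|---|---|---|---|---|
| $L_x$ | $(r,x)$ | $-X/a$ | $(p,q)$ | $\rho_x=1-p-q$ | $(-1,-\frac1a)$ |
| $L_r$ | $(\frac{\eta-1}x,\frac rx)$ | $X/x$ | $(\alpha,\frac1p)$ | $\rho_r=a-\frac1p=-\frac\eta p$ | $(a(1-q),-aq)$ |
| $L_\infty$ | $(\frac{(1-\varepsilon)r}x,\frac1x)$ | $X/(\alpha x)$ | $(\frac1\alpha,\frac1q)$ | $\rho_\infty=-\frac a\alpha-\frac1q=-\frac\varepsilon q$ | $(\frac{a(1-p)}\alpha,-\frac{ap}\alpha)$ |

Note that $\rho_x=\alpha\varepsilon x_*/a>0$, and that $c_1\rho\ne0$ in every row. Substitution into (2.4) gives
$$\Delta=\frac1{\rho_x}-\frac p\eta-\frac q\varepsilon-1.\tag{4.4}$$

Let $f=\sum f_n(u)v^n$ be the irreducible equation of the curve in one of these charts. Invariance forces $f_0=Cu^i(u-1)^m$ with $C\ne0$. We write $m_x,m_r,m_\infty$ for the three values of $m$.

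Call a line *resonant* if $b$ or $b'$ is a positive integer, or if $\rho$ is an integer at least $2$. Let $\mathcal H=\{\frac12,\frac32,\frac52,\dots\}$.

**Lemma 4.3.** *On a nonresonant line, $m\ge1$ and $\rho=1-\gamma m>0$. Moreover:*

1. *If $b,b'\notin\mathcal H$, then $\rho\in\mathcal H$, $\rho\ge\frac32$ and $m\ge2\rho$.*
2. *If $b=\frac12$ and $\frac12<\rho<1$, then $\rho=\frac23$ or $2\Lambda+\rho=\frac12$, where $\Lambda=(1-\rho)c_2/c_1-b$.*

*Proof.* Put $U=u-1$ and $T_n=uU\frac d{du}+n(bU+\rho u)$. On nonzero rational functions of $u$, the operator $T_n$

- preserves the order at $0$, unless this order is $-nb$;
- preserves the order at $1$, unless this order is $-n\rho$;
- raises the degree by one, unless the degree is $nb'-n$.

Expand $H=\log(f/(Cu^i))=m\log U+\sum_{n\ge1}h_nv^n$. The $h_n$ are rational functions whose finite poles lie in $\{0,1\}$. Since cofactors are affine, $\tilde XH=mu+ev$ for a constant $e$. The terms of order $v$ give
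$$T_1h_1=e-mc_1u/U.$$
By nonresonance, $h_1=h/U$ for a constant $h$. Hence $h(1-\rho)=mc_1$ and $hb=e$.

If $m=0$, then $h_1=f_1/f_0$ is regular at $1$. So $h=e=0$ and $K(S)=0$, which is false. Thus $m\ge1$ and $\rho\ne1$.

Rescale $v$ so that $c_1=1-\rho$. Then $c_2=\Lambda+b$, $h=m$, and $\tilde XH=m(u+bv)$. At $S$ we have $\rho(u+bv)=-\Lambda v$, and the trace of the linearization is
$$u+c_2v=(1-\rho)(u+bv).$$
The ratio of trace to cofactor at $S$ does not depend on the chart, so $\gamma=(1-\rho)/m$. As the trace is nonzero, $\Lambda\ne0$.

If $\rho<0$, the point $(1,0)$ is a saddle, so $m=1$ and $\gamma=1-\rho>1$. This is impossible, so $\rho>0$.

For $w=U+v$ one has $\tilde Xw=(u+bv)w+\Lambda v^2$. Therefore
$$N=\frac{m\log w-H}{m\Lambda}=\sum_{n\ge2}N_nv^n$$
satisfies $\tilde XN=v^2/w$. Its first two coefficients obey
$$T_2N_2=\frac1U,\qquad T_3N_3=-\frac1{U^2}-(1-\rho)uN_2'-2(\Lambda+b)N_2.$$

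In part 1, $N_2$ is nonzero, regular at $0$, and of degree at most $-2$. So it has a pole of order at least $2$ at $1$, and this order must be $2\rho$. Since $\rho$ is not an integer, the order is odd and at least $3$. The formula $h_2=f_2/f_0-h_1^2/2$ bounds it by $\max\{m,2\}$. This proves part 1.

In part 2, the three rules give $N_2=1/((2\rho-1)uU)$, and then
$$(1-2\rho)T_3N_3=\frac{3\rho-2}{U^2}+\frac{2\Lambda+\rho}{uU}.$$
They also force $N_3$ to be a multiple of $1/(uU^2)$. Since
$$T_3\frac1{uU^2}=\frac{3\rho-2}{U^2}+\frac1{2uU},$$
the assertion follows. ∎

Combining Lemma 4.3 with (4.3), we obtain for a nonresonant line:
$$\Delta\le\tfrac16\qquad\text{if part 1 applies, or }1<\rho<\tfrac32,\text{ or }\rho=\tfrac23.\tag{4.5}$$
Indeed, $-\frac12<\gamma\le\frac13$ in these cases. More precisely,
$$\Delta=\frac1{2m(2m+1)}\ \text{ with }m\ge3\qquad\text{if part 1 applies and }\rho=\tfrac32.\tag{4.6}$$

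**Lemma 4.4.**

1. *Let $q<0$ and $p<1$. If $L_x$ is nonresonant, then $\gamma>0$. If $L_\infty$ is nonresonant, then $\gamma<0$ and $\rho_\infty>1$.*
2. *Let $p<0$. If $L_x$ and $L_r$ are both nonresonant, then $p=-1$.*

*Proof.* From $F(r,0)=Cr^i(r-1)^{m_x}$ we get $K(r,0)=ai(1-r)-am_xr$.

If $q<0$, the point $L_x\cap L_\infty$ is a saddle, so it is not on the curve. Hence $d:=\deg F=i+m_x$, and the leading form of $F$ is a multiple of $r^{d-m_\infty}(x-(1-\varepsilon)r)^{m_\infty}$. It follows that $K=ady-am_x+\alpha m_\infty x$. The equality $\gamma K(S)=\ell=\alpha x_*-a$ becomes
$$\rho_x(1-\gamma m_\infty)=\varepsilon(1-\gamma m_x).$$
If $L_x$ is nonresonant, this gives $\gamma m_\infty=1-\varepsilon>0$. If $L_\infty$ is nonresonant, it gives $\gamma m_x=(p-1)/|q|<0$, and so $\rho_\infty=1-\gamma m_\infty>1$.

If $p<0$, the origin is a saddle and is not on the curve. Hence $K=m_rx-am_xr$. The equality $\gamma K(S)=x_*-ar_*$ becomes
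$$\rho_x(1-\gamma m_r)=\eta(1-\gamma m_x).$$
If both lines are nonresonant, then $\rho_r=\eta$, that is, $p=-1$. ∎

**Lemma 4.5.** *If $p\ge0$, then (e) or (h) holds.*

*Proof.* By (4.2), $q<0$. If $p>0$, then $\rho_r<0$, so $L_r$ is resonant and $1/p$ is an integer. Thus $0\le p\le\frac12$.

Suppose that $L_x$ is resonant. Then $\rho_x\ge2$, so $|q|\ge1$, $\alpha>\frac12$ and $\rho_\infty<1$. Thus $L_\infty$ is nonresonant, contradicting Lemma 4.4.

So $L_x$ is nonresonant. By Lemma 4.4, $\gamma>0$ and $L_\infty$ is resonant. Since $\rho_x=1-\gamma m_x<1$, Lemma 4.3(1) forces $p=\frac12$.

Now apply Lemma 4.3(2), where $\Lambda=(q+\alpha/2)/a$. The relation $2\Lambda+\rho_x=\frac12$ means $q=-\alpha/(1+\alpha)$, which is (e).

Otherwise $\rho_x=\frac23$ and $q=-\frac16$. Then $\frac17<\alpha<\frac13$ by (4.2), and $\rho_\infty=7-1/\alpha$. Resonance of $L_\infty$ leaves $\alpha\in\{\frac14,\frac15,\frac16\}$. The first value gives (h), and the second belongs to (e). The third gives $\Delta=\frac9{14}$ by (4.4), contradicting (4.5). ∎

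**Lemma 4.6.** *If $p<0$, then (d), (f), (g), (i) or (j) holds.*

*Proof.* Put $P=-p=1/(\rho_r-a)$. Then $q<\alpha P$ and $\rho_x=1+P-q>1$. Since $-q/\varepsilon\ge-q$, formula (4.4) gives
$$\Delta\ge\frac1{\rho_x}+\frac1{\rho_r}-q-1.\tag{4.7}$$
Consequently,
$$\Delta>\frac{(\rho_x-1)^2}{\rho_x}-\frac1{\rho_r(\rho_r-1)}\qquad\text{if }\rho_r>1.\tag{4.8}$$

We also need the function
$$\delta(z)=\frac{(4z-1)^2}{6(4z^2-2z+1)}.$$
One has $\delta(z)\le\frac1{42}$ exactly for $\frac16\le z\le\frac13$. The value $\delta(\frac15)=\delta(\frac3{10})=\frac1{114}$ is not of the form (4.6).

*Case 1: $L_x$ is nonresonant.* Since $\rho_x>1$, we have $\gamma<0$. So $q\ge0$ by Lemma 4.4.

Suppose that $L_r$ is nonresonant too. Then $P=1$ and $\rho_r=2-\alpha$, and Lemma 4.3(1) forces $\alpha=\frac12$. But then $0\le q<\frac12$ and $\rho_x=2-q$, contradicting Lemma 4.3(1) for $L_x$.

So $\rho_r$ is an integer at least $2$. Hence $P\le1/(1+\alpha)$, $q<\frac12$ and $\rho_x<2$. Lemma 4.3(1) gives $\rho_x=\frac32$. Then $P=q+\frac12\ge\frac12$, so $\rho_r=2$. It follows that
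$$\alpha=\frac{1-2q}{1+2q},\qquad q<\frac14,\qquad\Delta=\delta(q).$$
By (4.6), $q\in[\frac16,\frac14)$ and $q\ne\frac15$. Since $\rho_\infty<0$, the line $L_\infty$ is resonant, so $1/\alpha$ or $1/q$ is an integer. Either possibility gives $q=\frac16$ and $\alpha=\frac12$, which is (i).

In the remaining cases $L_x$ is resonant, so $\rho_x$ or $q$ is an integer at least $2$.

*Case 2: $L_r$ is resonant.* As above, $q<\frac12$. So $\rho_r$ and $\rho_x$ are both integers at least $2$. If both equal $2$, we have (d).

Otherwise $q=1+P-\rho_x<-\frac12$. Hence $\alpha>\frac13$ and $\rho_\infty<2-a/\alpha$, while $\Delta>\frac13$ by (4.8).

If $\alpha=\frac12$, then $q>-1$, so $\rho_x=2$, which is (f). If $\alpha\ne\frac12$, then $L_\infty$ is nonresonant, and $\rho_\infty>1$ by Lemma 4.4. Either Lemma 4.3(1) applies to $L_\infty$, or $1/\alpha\in\mathcal H$, in which case $\rho_\infty<\frac32$. Both contradict (4.5).

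*Case 3: $L_r$ is nonresonant and $\alpha=\frac12$.* Here $\rho_r=\frac12+1/P\ne1$ and $-1<q<P/2$.

If $\rho_r<1$, apply Lemma 4.3(2). The relation $2\Lambda+\rho_r=\frac12$ reduces to $\rho_x=2$, which is (f). Otherwise $\rho_r=\frac23$, so $P=6$ and $\rho_x=7-q$. Resonance of $L_x$ leaves $q\in\{0,2\}$. The value $q=2$ gives (g). The value $q=0$ gives $\Delta=\frac9{14}$, contradicting (4.5).

If $\rho_r>1$, then $P<2$ and $q<1$, so $\rho_x\in\{2,3\}$. The value $2$ gives (f). If $\rho_x=3$, then $q=P-2$ and $1<P<2$. So $\rho_r<\frac32$ and $1/\rho_r>P/2$. Now (4.7) gives $\Delta>\frac13$, contradicting (4.5).

*Case 4: $L_r$ is nonresonant and $\alpha\ne\frac12$.* Lemma 4.3(1) applies to $L_r$, so $\Delta\le\frac16$ and $P\le2/(1+2\alpha)$. Thus $q<1$, and $\rho_x$ is an integer at least $2$. Inequality (4.8) excludes $\rho_r\ge\frac52$. Hence $\rho_r=\frac32$ and $P=2/(1+2\alpha)$.

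If $\rho_x\ge3$, then $-q\ge4\alpha/(1+2\alpha)$. By (4.2) this forces $\alpha>\frac12$, so $-q>1$, and (4.7) gives $\Delta>\frac23$. Therefore $\rho_x=2$, and
$$q=\frac{1-2\alpha}{1+2\alpha},\qquad\alpha>\frac14,\qquad\Delta=\delta(\alpha).$$
By (4.6), $\alpha\in(\frac14,\frac13]$ and $\alpha\ne\frac3{10}$. Thus $q\in[\frac15,\frac13)$ and $q\ne\frac14$. Again $\rho_\infty<0$, so $1/\alpha$ or $1/q$ is an integer. This gives $\alpha=\frac13$ and $q=\frac15$, which is (j). ∎

The main result now follows.

**Theorem 4.7.** *Let $A>0$, $0<\alpha<1$, $\theta>0$, $\sigma>0$ and $\lambda\ge0$.*

1. *If one of (a)–(j) holds, every extremal has a closed form at every time. For all $k_0$ and $T$, the optimal process of (GP) then consists of at most three arcs, each in closed form.*
2. *If none of (a)–(j) holds, then on every extremal, and at every point, none of $k(t)$, $c(t)$, $s(t)=1-c(t)/\phi(k(t))$, or $c$ as a function of $k$, has a closed form. This applies to the saddle path, and to every optimal process of (GP) wherever saving is positive.*

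*Proof.* Part 1 follows from Lemma 4.1 and Proposition 2.1, since $k$ is an exponential function on each no-saving arc.

For part 2, suppose that one of the four functions has a closed form. We claim that $x$ is then a closed-form function of $r$ on some arc.

For $c$ as a function of $k$ this is immediate. If $k(t)$ or $c(t)$ has a closed form, so does the other by (2.1), and we invert $r(t)$ at a nearby point where $\dot r\ne0$. For $s(t)$, use the identity
$$-\frac{\dot s}{\sigma(1-s)}=\alpha-\eta+\alpha(\varepsilon-s)r.$$
It expresses $r$, and hence $k$, in closed form unless $s\equiv\varepsilon$. But $s\equiv\varepsilon$ forces $\eta=\alpha$, which is (c).

Since (a) fails, Lemma 4.2 yields an irreducible invariant curve through $S$. Since (b) and (c) fail, Lemmas 4.5 and 4.6 apply and give one of (d)–(j), a contradiction. ∎

Call the saddle path *algebraic* if it lies on an algebraic curve in the $(r,x)$-plane.

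**Theorem 4.8.** *Under the assumptions of Theorem 4.7, let $\lambda>0$. The saddle path is algebraic exactly in cases (b), (c), (d), (e), (g), (h), and in case (f) with $\lambda/\sigma$ an integer. In cases (d), (e), (g) and (h) it is given by*
$$\begin{aligned}
\text{(d)}\quad&c=\frac{1-\alpha}{1+\alpha}\Big(\sqrt{\phi(k)}+\sqrt{\sigma k}\Big)^2,\\
\text{(e)}\quad&c=\frac{1-\alpha}{1+\alpha}\Big(\phi(k)+\sqrt{\sigma k\,\phi(k)}\Big),\\
\text{(g)}\quad&c=\tfrac38\sigma k\Big(8-4r-r^2+r\sqrt{r^2+8r}\Big),\\
\text{(h)}\quad&c=\sigma kz^2(z-1),\quad\text{where }z>1\text{ solves }(z-1)^2(2z+1)=r.
\end{aligned}$$

*Proof.* In (b)–(e), (g) and (h), the tabulated curve is smooth at $S$ and has $K(S)>0$. So its branch through $S$ is the stable one. Solving $F=0$ on this branch gives the formulas.

In (f), the integrating factor of Lemma 4.1 is $J=F^\ell r^{-1}x^{-\theta}$. If $\ell$ is an integer, (4.1) is a finite sum of forms $r^mx^n(e_1\,dr/r+e_2\,dx/x)$ with distinct pairs $(m,n)$, where $m\in\mathbb Z$ and $n\in\frac12+\mathbb Z$. Each is closed, and so equals $d(e_2r^mx^n/n)$. Hence there is an algebraic first integral, and the saddle path is algebraic.

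Conversely, an algebraic saddle path gives an irreducible invariant curve through $S$ with $\gamma>0$. By Lemmas 4.5 and 4.6, it remains to exclude (i), (j), and (f) with $\ell\notin\mathbb Z$. Each has a nonresonant line with $\rho>1$: respectively $\rho_x=\frac32$, $\rho_r=\frac32$, and $\rho_r=1+\ell$. Lemma 4.3 then gives $\gamma<0$, a contradiction. ∎

We end with some economic consequences.

*Remark 4.9.* For problem $(GP_1)$ of [13] with $\alpha,\beta\in(0,1)$, a closed-form synthesis for all initial stocks and horizons exists exactly in these cases:

- $\lambda=0$;
- $\alpha+\beta=1$;
- $\alpha=\frac12$ and $\beta+\lambda/\sigma=\frac12$;
- $(\alpha,\beta,\lambda/\sigma)$ is $(\frac12,\frac23,\frac13)$, $(\frac12,\frac17,\frac17)$ or $(\frac13,\frac27,\frac27)$.

For other parameters, the optimal process has a piecewise closed form if and only if (2.2) holds. Formally putting $\alpha=1$ and $\theta=0$ in (2.2), and requiring it for all $T$, gives $A\le\sigma+\lambda$. This is the productivity barrier of [13].

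*Remark 4.10.* Case (e) contains a standard calibration: capital share $\frac13$, $\theta=2$, $\sigma=6\%$ and $\lambda=2\%$. Let $k_*$ be the steady-state capital and put $z=(k/k_*)^{1/3}$. Along the saddle path,
$$s=\frac{2-z}4,\qquad(1-z)(2+z)^2=Ce^{-\sigma t}.$$
Thus the optimal saving rate falls from $50\%$ in a very poor economy to $25\%$ at the steady state.

*Remark 4.11.* With logarithmic utility and $\sigma,\lambda>0$, the model is solvable in closed form only for $\alpha=\frac12$ and $\lambda=\sigma/2$.

## References

[1] J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), 252–268.

[2] R. J. Barro and X. Sala-i-Martin, *Economic Growth*, 2nd ed., MIT Press, 2004.

[3] D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo, *A differential approach to Ax–Schanuel, I*, arXiv:2102.03384.

[4] R. Boucekkine and J. R. Ruiz-Tamarit, *Special functions for the study of economic dynamics: The case of the Lucas–Uzawa model*, J. Math. Econom. 44 (2008), 33–54.

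[5] M. Brunella, *Birational Geometry of Foliations*, Springer, 2015.

[6] L. Cairó, H. Giacomini and J. Llibre, *Liouvillian first integrals for the planar Lotka–Volterra system*, Rend. Circ. Mat. Palermo 52 (2003), 389–418.

[7] G. Casale, *Feuilletages singuliers de codimension un, groupoïde de Galois et intégrales premières*, Ann. Inst. Fourier 56 (2006), 735–779.

[8] D. Cass, *Optimum growth in an aggregative model of capital accumulation*, Rev. Econ. Stud. 32 (1965), 233–240.

[9] G. Gün Polat and T. Özer, *On Ramsey dynamical model and closed-form solutions*, J. Nonlinear Math. Phys. 28 (2021), 209–218.

[10] K. H. Hofmann, *Lie algebras with subalgebras of co-dimension one*, Illinois J. Math. 9 (1965), 636–643.

[11] V. T. Huong, *Solution existence theorems for finite horizon optimal economic growth problems*, arXiv:2001.03298.

[12] V. T. Huong, *Optimal economic growth problems with high values of total factor productivity*, Appl. Anal. 101 (2022).

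[13] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal processes in a parametric optimal economic growth model*, Taiwanese J. Math. 24 (2020), 1283–1306.

[14] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal economic growth models with nonlinear utility functions*, J. Optim. Theory Appl. 188 (2021), 571–596.

[15] R. Iacono and J. Llibre, *Liouvillian integrability of gravitating static isothermal fluid spheres*, J. Math. Phys. 55 (2014), 102501.

[16] R. Jaoui and J. Kirby, *Integration in finite terms and exponentially algebraic functions*, arXiv:2510.26248.

[17] T. C. Koopmans, *On the concept of optimal economic growth*, in: The Econometric Approach to Development Planning, North-Holland, 1965.

[18] B. Köster and F. Mühe, *Closed form solutions of the Ramsey growth model*, SSRN 5539778, 2025.

[19] M. Kurz, *The general instability of a class of competitive growth processes*, Rev. Econ. Stud. 35 (1968), 155–174.

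[20] J. Moulin Ollagnier, *Liouvillian integration of the Lotka–Volterra system*, Qual. Theory Dyn. Syst. 2 (2001), 307–358.

[21] R. Naz, F. M. Mahomed and A. Chaudhry, *A partial Hamiltonian approach for current value Hamiltonian systems*, arXiv:1306.2740.

[22] F. P. Ramsey, *A mathematical theory of saving*, Econ. J. 38 (1928), 543–559.

[23] J. Roulleau-Pasdeloup, *An arbitrarily precise global closed form approximation for the neoclassical growth model*, arXiv:2609.20405.

[24] M. F. Singer, *Liouvillian first integrals of differential equations*, Trans. Amer. Math. Soc. 333 (1992), 673–688.

[25] W. T. Smith, *A closed form solution to the Ramsey model*, Contrib. Macroecon. 6 (2006), no. 1, Article 3.
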